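# Minibatch optimal transport with a shared seed; distances and their optimal distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch optimal transport replaces one large transport problem by an average of small ones. The resulting loss is not a distance, and subtracting its self terms can make it negative. We ask what happens when the two batches are drawn from the same random seed, each without knowledge of the other measure. The loss then becomes a distance that dominates $W_p$, and we determine how close to $W_p$ it can be. For weighted batches of $m$ points in an $n$-point metric space, the best ratio between the two transport costs has worst-case order $1+\log(n/m)$ for $p=1$ and $(n/m)^{p-1}$ for $p>1$. One sampler attains it for all $p$. On the planar grid the order is $(n/m)^{(p-1)/2}$ for $p>1$, and for $p=1$ it stays at $\log n$ even with batches of size $n^{1-\varepsilon}$. Reweighting is essential: with uniform weights, no batch size improves the worst-case order $\log n$ for $W_1$.

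## 1 Introduction

Many learning methods compare probability distributions through the Wasserstein distance. When the full transport problem is too large, one draws a small batch from each distribution, transports one batch to the other, and averages the costs (Genevay et al., 2018; Fatras et al., 2020).

Fatras et al. (2021) gave this practice a general formalism. A batch is described by a law on indices and a reweighting function, and an admissibility condition says that it is unbiased. They showed that the minibatch loss is not a distance, because two independent batches from one measure need not agree. They then subtracted the self terms, and found that the corrected loss can be negative.

Admissibility concerns each batch separately, so it does not require the two batches to be independent. Suppose that every measure computes its batch from a common seed. Equal measures receive equal batches, and all the distance axioms follow. This suggests the question studied here: *how well can such a minibatch distance approximate the Wasserstein distance, and what does a larger batch buy?*

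We determine the worst-case distortion of the best such distance, up to absolute constants, for every number of points $n$, batch size $m$ and exponent $p\ge1$. We also study the planar grid and the role of reweighting. Batches of one point have been studied under the name of correlated sampling. To our knowledge, the dependence on the batch size has not been considered.

Section 2 reviews related work. Section 3 defines the loss and gives its basic properties. Section 4 states the main results, which are proved in the appendix.

## 2 Wasserstein distance and related constructions

**Wasserstein distance.** Let $(\mathcal X,d)$ be a metric space with $n$ points and $\Sigma_n$ the set of probability vectors on it. For $p\ge1$,
$$W_p^p(\mathbf a,\mathbf b)=\min_\gamma\sum_{x,y}d(x,y)^p\,\gamma(x,y),$$
where $\gamma$ ranges over the plans with marginals $\mathbf a$ and $\mathbf b$. The function $W_p$ is a distance, and $W_p^p$ is jointly convex.

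**Minibatch Wasserstein loss.** Corrections by self terms appear in Salimans et al. (2018) and Fatras et al. (2021). The additive bias of independent batches is quantified by Boïté et al. (2026) and Jeon (2026). No multiplicative bound can hold for the usual independent batches, since their loss does not vanish on the diagonal. Nguyen et al. (2022) recover a distance by solving an outer transport problem between the laws of the batches. That problem must be solved again for each pair of measures. For the kernel $W_1$ its value is $W_1$ itself, as one sees by sampling from an optimal plan.

**Correlated sampling.** The closest earlier results concern $m=1$. The tree rounding of Kleinberg and Tardos (2002) and Charikar (2002), combined with Fakcharoenphol et al. (2004), gives a ratio $O(\log n)$ for $W_1$. Li and Anantharam (2019) study this case systematically, including powers of a metric. They show that no finite ratio exists on $\mathbb R^2$ for $p\ge1$.

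**Embeddings.** A one-point sampler on the planar grid gives an embedding of $W_1$ into $L_1$. Such embeddings have distortion $\Omega(\log n)$ by Gartland and Ostrovskii (2026), who improved a bound of Naor and Schechtman (2007). This gives the case $m=1$ of Theorem 5(ii). For large $m$ the reduction breaks down, because measures with $m$ atoms themselves embed poorly. A factor $\log(n/m)$ also appears in a different problem, that of embedding a space whose $m$-point subsets embed well (Charikar et al., 2010).

## 3 Coordinated minibatch Wasserstein

### 3.1 Motivating example: two histograms

Let $\mathcal X=\{0,1\}$, and let $\mathbf a,\mathbf b$ give masses $s,t$ to the point $1$. With independent batches drawn with replacement, the $W_1$ loss has order $m^{-1/2}$ even when $s=t=1/2$. Now draw uniform variables $U_1,\dots,U_m$ once, and use the batches $(\mathbf 1_{U_i\le s})_i$ and $(\mathbf 1_{U_i\le t})_i$. Each batch has the same law as before, but the loss is exactly $|s-t|$.

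### 3.2 Notations and definitions

All measures live on a known finite set $\mathcal X$, such as the pixels of an image or a pooled data set. We write $B(x,r)$ for closed balls. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

**Definition 1 (Sampler).** An *$m$-sampler* is a measurable map from a random seed and a vector $\mathbf a\in\Sigma_n$ to a vector $S(\mathbf a)\in\Sigma_n$ with at most $m$ nonzero entries, such that
$$\mathbb E\,S(\mathbf a)=\mathbf a\qquad\text{for all }\mathbf a\in\Sigma_n. \tag{1}$$

In the notation of Fatras et al. (2021), $S(\mathbf a)=Q_I^\top w(\mathbf a,I)$ with $I\sim P_{\mathbf a}$, and (1) is their admissibility condition. We allow both the indices and the weights to depend on the seed and on the geometry of $\mathcal X$.

**Definition 2 (Coordinated loss and distortion).** Using the same seed for both batches, set
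$$D_p(\mathbf a,\mathbf b)=\Big(\mathbb E\,W_p^p\big(S(\mathbf a),S(\mathbf b)\big)\Big)^{1/p},\qquad K_p(S)=\sup_{\mathbf a\ne\mathbf b}\frac{D_p^p(\mathbf a,\mathbf b)}{W_p^p(\mathbf a,\mathbf b)}.$$
We call $K_p(S)$ the *distortion* of $S$. Let $K_p(\mathcal X,m)$ be its infimum over $m$-samplers, and let $K_p(n,m)$ be the supremum of $K_p(\mathcal X,m)$ over $n$-point metric spaces.

By (1), $S(\mathbf a)$ is almost surely carried by the support of $\mathbf a$. Adding points to $\mathcal X$ therefore cannot decrease $K_p(\mathcal X,m)$.

### 3.3 Illustration on simple examples

**Example 1 (Drawing with replacement).** The average of $m$ independent copies of a $1$-sampler is an ordinary i.i.d. batch with uniform weights. By convexity, its distortion is at most that of one copy. On the line, quantile sampling gives distortion $1$ for every $p$.

**Example 2 (Drawing without replacement).** The other admissible scheme of Fatras et al. (2021) selects $m$ distinct points with probability proportional to their total mass, then normalizes their weights. No coordination gives it a uniform distortion bound. Take $m=2$, $\mathcal X=\{0,\varepsilon,1\}$, $\mathbf a=(\frac12,0,\frac12)$ and $\mathbf b=(\frac14,\frac14,\frac12)$. The weight of the point $1$ belongs to $\{0,\frac12,1\}$ under $S(\mathbf a)$, and equals $\frac23$ with probability $\frac34$ under $S(\mathbf b)$. Hence $D_1\ge(1-\varepsilon)/8$, whereas $W_1=\varepsilon/4$.

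**Example 3 (A half turn in 2D).** Rotate two antipodal atoms of equal mass through a half turn. The measure returns to itself, so its batch does too. A one-point batch that followed one atom would end on the opposite side, so it must jump on the way. The planar lower bounds build on this obstruction.

### 3.4 Loss properties

**Proposition 3.** For every sampler, $D_p$ is a distance on $\Sigma_n$ and $D_p\ge W_p$.

*Proof.* Jensen's inequality and (1) give $D_p\ge W_p$. The loss is symmetric and vanishes on the diagonal. The triangle inequality holds for each seed, and Minkowski's inequality preserves it. ∎

## 4 Distortion of minibatch distances: upper and lower bounds

### 4.1 General metric spaces

For $t\ge1$, define
$$\Phi_p(t)=1+\int_1^t u^{p-2}\,du=\begin{cases}1+\log t,&p=1,\\[2pt] 1+\dfrac{t^{p-1}-1}{p-1},&p>1.\end{cases}$$

**Theorem 4 (Optimal distortion).** For all $1\le m\le n$ and $p\ge1$,
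$$c^p\,\Phi_p(n/m)\le K_p(n,m)\le C^p\,\Phi_p(n/m).$$
On each space, one $m$-sampler satisfies the upper bound for all $p$.

For instance, every $n$-point space has a sampler with
$$W_1\le D_1\le C\big(1+\log(n/m)\big)W_1,\qquad W_2\le D_2\le C\sqrt{n/m}\;W_2 .$$
Neither factor can be improved in general. They do not depend on the dimension, the weights, or the ratio of the largest to the smallest distance.

The sampler uses a random tree. Some nodes keep all their children, and the others give all their mass to one child. We arrange the nodes so that at most $m$ atoms survive, however many scales the space has. The lower bound lets $2m$ particles move on a subdivided expander and uses the fact that a sampler cannot see their labels.

### 4.2 Planar data

Let $\mathcal G_n=\{0,\dots,q-1\}^2$, where $n=q^2$, with the Euclidean distance.

**Theorem 5 (Distortion in the plane).** Let $1\le m\le n$ and $p\ge1$.

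(i) On the grid,
$$c^p(n/m)^{(p-1)/2}\le K_p(\mathcal G_n,m)\le C^p\,\Phi_p\big(\sqrt{n/m}\big).$$
For fixed $p>1$, the two bounds have the same order.

(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $K_1(\mathcal G_n,m)\ge c_\varepsilon\log n$ whenever $m\le n^{1-\varepsilon}$.

(iii) For every $n$, some $n$-point set $\mathcal X\subset\mathbb R^2$ has $K_p(\mathcal X,m)\ge c^p(n/m)^{p-1}$.

In particular, no finite batch size gives a bounded distortion on all of $\mathbb R^2$, for any $p\ge1$. The proof of (ii) nests the loop of Example 3 at many scales and shows that the costs add up.

### 4.3 The role of the reweighting function

**Theorem 6 (Uniform weights).** For every even $n\ge4$, there is an $n$-point space on which every sampler with finitely many possible outputs satisfies $K_1(S)\ge c\log n$. This includes batches of the form $\frac1m\sum_{i\le m}\delta_{x_i}$, however large $m$ is.

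Example 1 and Theorem 4 give a matching upper bound. The improvement from $\log n$ to $\log(n/m)$ therefore requires nonuniform weights.

## 5 Conclusion

A shared seed turns minibatch optimal transport into a distance while keeping each batch unbiased. We determined the optimal worst-case distortion of this distance for all batch sizes and exponents. The results concern the size of the transport problems being averaged, and our sampler still reads the geometry and the whole weight vector. On the grid, the case $p=1$ with $m=n^{1-o(1)}$ is not settled by our bounds.

## 6 Appendix

**Outline.**

- Section 6.1 builds a sampler from a tree and bounds its cost.
- Section 6.2 constructs the tree and proves the upper bound of Theorem 4.
- Section 6.3 proves the lower bound of Theorem 4.
- Section 6.4 proves Theorem 5.
- Section 6.5 proves Theorem 6.

In the lower bounds, $S$ is a sampler with finite distortion $K=K_p(S)$. Proposition 3 gives $K\ge1$.

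### 6.1 Selection trees

A *selection tree* is a finite rooted tree of nonempty subsets of $\mathcal X$. The root is $\mathcal X$, the leaves are singletons, and the children of a node partition it. A single child is allowed. Each inner node is either a *sum node* or a *choice node*.

A leaf has *width* $1$. The width of a sum node is the sum of the widths of its children, and the width of a choice node is their maximum.

We define a measure $S_A(\mathbf a)$ of mass $\mathbf a(A)$ on each node $A$:

- At a leaf, restrict $\mathbf a$.
- At a sum node, add the measures of the children.
- At a choice node, give the children independent standard exponential variables $e_F$. Select the child $F$ minimizing $e_F/\mathbf a(F)$, and set $S_A(\mathbf a)=\frac{\mathbf a(A)}{\mathbf a(F)}S_F(\mathbf a)$. If $\mathbf a(A)=0$, use the zero measure.

The selection rule is the exponential coupling used by Li and Anantharam (2019), and it picks $F$ with probability $\mathbf a(F)/\mathbf a(A)$. By induction, the measure $S(\mathbf a)$ at the root satisfies (1), and its number of atoms is at most the width of the root.

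A choice node *separates* $x,y$ if one of its children contains exactly one of them. Let $\Delta(x,y)$ be the sum of $\operatorname{diam}(A)^p$ over all such nodes.

**Lemma 7.** For every plan $\gamma$ between $\mathbf a$ and $\mathbf b$,
$$\mathbb E\,W_p^p(S(\mathbf a),S(\mathbf b))\le\int\big[3^{p-1}d^p+(3^{p-1}+5)\Delta\big]\,d\gamma .$$

*Proof.* Merging adjacent sum nodes changes nothing, so assume that every child of a sum node is a leaf or a choice node. A *partial plan* at $A$ is a nonnegative measure on $A\times A$ whose marginals are dominated by $S_A(\mathbf a)$ and $S_A(\mathbf b)$. Let $u(A)$ be the expected least cost of a partial plan of mass $\gamma(A\times A)$. This is zero at the leaves, and at the root it is the quantity to be bounded.

*Sum nodes.* Use the optimal partial plans of the children. Enough mass remains to send $\gamma(F\times F')$ from $F$ to $F'$ for all distinct children $F,F'$. For any $(x,y)\in F\times F'$, the cost per unit mass is at most
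$$\big(d(x,y)+\operatorname{diam}F+\operatorname{diam}F'\big)^p\le3^{p-1}\big(d(x,y)^p+\Delta(x,y)\big).$$
Indeed, each of $F,F'$ is a leaf or a choice node separating $x,y$. Each pair $(x,y)$ is charged at no more than one sum node.

*Choice nodes.* For the children $F$ of $A$, put
$$g_F=\gamma(F\times F),\quad z_F=\max(\mathbf a(F),\mathbf b(F)),\quad g=\sum_Fg_F,\quad z=\sum_Fz_F .$$
Let $\eta$ be the $\gamma$-mass of the pairs separated by $A$. Then $z\le g+2\eta$ and $\gamma(A\times A)\le g+\eta$. We claim that
$$u(A)\le\sum_Fu(F)+5\eta\operatorname{diam}(A)^p. \tag{2}$$
This is clear if $g=0$. If $g_F>0$, both measures select $F$ with probability
$$\pi_F=\Big[\sum_{F'}\max\Big(\frac{\mathbf a(F')}{\mathbf a(F)},\frac{\mathbf b(F')}{\mathbf b(F)}\Big)\Big]^{-1},\qquad\text{so that}\qquad \frac{g_F}{z}\le\pi_F\le\frac{z_F}{g}.$$
On this event, multiply the optimal partial plan of $F$ by $g/z_F$. The result is a partial plan at $A$ of mass at most $g$. By independence, these plans have total expected cost at most $\sum_Fu(F)$. By Cauchy–Schwarz, their expected mass is at least
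$$\frac gz\sum_{F:\,g_F>0}\frac{g_F^2}{z_F}\ge\frac{g^3}{z^2}\ge3g-2z\ge g-4\eta .$$
Complete the plan arbitrarily within $A$. The added mass has expectation at most $5\eta$, which proves (2). Summing over the tree proves the lemma. ∎

### 6.2 Upper bound in Theorem 4

Assume $n\ge2$ and put $L=9n/m$.

#### 6.2.1 Terminals and random partitions

We first choose a nonempty set $T\subset\mathcal X$ of *terminals* such that
$$9|T|-8\le m,\qquad |B(x,r)|\le L\quad\text{whenever }2r<d(x,T). \tag{3}$$
If $L\ge n$, any single point works. Otherwise, let $\rho(x)$ be the least radius with $|B(x,\rho(x))|>L$. Following Mettu and Plaxton (2003), scan the points by increasing $\rho$, and keep $x$ if this ball misses all balls already kept. Then $|T|<n/L$ and $d(x,T)\le2\rho(x)$, which gives (3).

Let $s_j=5^j$ for $j\in\mathbb Z$. At scale $j$, call $x,y$ *linked* if
$$2d(x,y)\max\big(|B(x,2s_j)|,|B(y,2s_j)|\big)\le s_j .$$
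Let $d_j$ be the shortest-path pseudometric in which linked pairs have length $0$ and other pairs keep their length. This is a local version of the contraction of short edges in Bartal (1996). We have
$$d_j\le d\le2d_j+s_j. \tag{4}$$

To prove the second inequality, follow a simple path from $x$ to its first vertex $z$ outside $B(x,s_j)$. Each step starts at a different point $u\in B(x,s_j)$, and $B(u,2s_j)\supset B(x,s_j)$. The linked steps thus have total $d$-length at most $s_j/2$, so the others have total length at least $d(x,z)/2$. Restart from $z$. The last, incomplete segment has displacement at most $s_j$, and (4) follows.

At each scale, draw $R_j$ uniformly from $[4s_j,5s_j]$ and, independently, a uniform ordering of $\mathcal X$. Assign each $x$ to the first point within $d_j$-distance $R_j$. The fibres form a partition $\mathcal P_j$ (Calinescu et al., 2005), whose cells have diameter at most $21s_j$ by (4). Also put
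$$U_j=\{x:d_j(x,T)\le R_j+26s_j\}.$$
By (4),
$$\{d(\cdot,T)\le30s_j\}\subset U_j\subset\{d(\cdot,T)\le63s_j\}. \tag{5}$$
In particular $U_j\subset U_{j+1}$. We say that scale $j$ *cuts* $x,y$ if exactly one of them is in $U_j$, or if neither is and they lie in different cells of $\mathcal P_j$.

**Lemma 8.** If $\delta=d(x,y)>0$, then
$$\sum_{j:\,s_j\ge\delta}s_j^p\;\mathbb P(j\text{ cuts }x,y)\le(4\delta)^p\,\Phi_p(L).$$

*Proof.* Only scales with $d_j(x,y)>0$ and $d(x,T)>29s_j$ contribute. For these, set $k_j=|B(x,3s_j)|$ and $k_j'=|B(x,13s_j)|$. By (3), $k_j'\le L$. Since $x,y$ are not linked,
$$s_j\le2\delta k_j. \tag{6}$$

We estimate $\mathcal P_j$ as in Mendel and Naor (2007). Let $h(r)$ be the logarithm of the size of the $d_j$-ball of radius $r$ about $x$. If the first point of the ball of radius $R_j+\delta$ lies in the ball of radius $R_j-\delta$, then $x,y$ share a cell. They therefore lie in different cells with probability at most
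$$\frac1{s_j}\int_{4s_j}^{5s_j}\big[h(r+\delta)-h(r-\delta)\big]dr\le\frac{2\delta}{s_j}\big[h(6s_j)-h(3s_j)\big]\le\frac{2\delta}{s_j}\log\frac{k_j'}{k_j}.$$
The intervals $(k_j,k_j')$ are disjoint. By (6), these events contribute at most
$$(2\delta)^p\sum_jk_j^{p-1}\log(k_j'/k_j)\le(2\delta)^p\int_1^Lu^{p-2}\,du .$$

The set $U_j$ contains exactly one of $x,y$ with probability at most $\delta/s_j$. By (5), this requires $29s_j<d(x,T)\le64s_j$, which holds for at most one $j$. Its contribution is at most $\delta(2\delta L)^{p-1}$. We conclude using $L^{p-1}\le p\,\Phi_p(L)$ and $1+p\le2^p$. ∎

#### 6.2.2 Construction of the tree

Choose $j_0<j_1$ so that $127s_{j_0}$ is smaller than every nonzero distance and $s_{j_1}\ge\operatorname{diam}\mathcal X$. Fix a nearest terminal $t(x)$ for each point $x$.

Join two terminals at scale $j$ if their distance is at most $127s_j$. Call the resulting connected components *$j$-components*. For each such component $H$, put
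$$V_j(H)=\{x\in U_j:t(x)\in H\}.$$
At scale $j_1$ the only such set is $\mathcal X$, which is the root. At scale $j_0$ these sets are the single terminals, which are leaves.

For $j_0<j\le j_1$, the set $V_j(H)$ is partitioned into two kinds of sets:

- the sets $V_{j-1}(H')$, for $(j-1)$-components $H'\subset H$;
- the nonempty intersections of $V_j(H)\setminus U_{j-1}$ with cells of $\mathcal P_{j-1}$, called *$(j-1)$-pieces*.

An $i$-piece with $i>j_0$ is a choice node. Its children are its nonempty intersections with cells of $\mathcal P_{i-1}$, and these are also called $(i-1)$-pieces. The $j_0$-pieces are singletons and are leaves. Thus every piece has width $1$.

It remains to specify the nodes $V_j(H)$. Starting from a single terminal at large scales, choose nested sets $N_j\supset N_{j+1}$, each maximal in $T$ subject to having pairwise distances greater than $s_j$. Every terminal is within $s_j$ of a point of $N_j$ in its own $j$-component. There are two cases.

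*(a) $|N_j\cap H|=1$.* Then $\operatorname{diam}H\le2s_j$, so $H$ is also a $(j-1)$-component. Make $V_j(H)$ a choice node, whose children are $V_{j-1}(H)$ and its $(j-1)$-pieces.

*(b) $|N_j\cap H|\ge2$.* Attach each $(j-1)$-piece to a point of $N_j\cap H$ within $64s_j$ of one of its points. For each net point that receives pieces, form a choice node with those pieces as children. Make $V_j(H)$ a sum node, whose children are these nodes and the sets $V_{j-1}(H')$.

The *choice nodes of level $j$* are the $j$-pieces and the choice nodes just created. They are pairwise disjoint and have diameter at most $137s_j$.

**Lemma 9.** The width of the root is at most $m$.

*Proof.* Let $Z_j$ be the set of points of $N_j$ whose component falls under case (b). Case (a) does not increase the width, so the root has width at most $|T|+\sum_j|Z_j|$.

Each $t\in Z_j$ has a companion $t'\in N_j\setminus\{t\}$ within $129s_j$. To see this, assign each terminal of its component to a net point within $s_j$, and take an edge leaving the class of $t$.

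Points of $N_{j+4}$ are more than $625s_j$ apart. Hence the points of $Z_j\cap N_{j+4}$ have distinct companions, all outside $N_{j+4}$. It follows that $|Z_j|\le2|N_j\setminus N_{j+4}|$. Summing gives $\sum_j|Z_j|\le8(|T|-1)$, and (3) concludes the proof. ∎

#### 6.2.3 Proof of the upper bound

The sets $V_j(H)$ and the $j$-pieces form a partition $\mathcal A_j$ of $\mathcal X$, and $\mathcal A_{j-1}$ refines $\mathcal A_j$. Fix $x\ne y$, and let $i$ be the largest index at which they lie in different cells.

The children of a choice node of level $j$ belong to $\mathcal A_{j-1}$. Such a node can therefore separate $x,y$ only if $j\le i+1$, and at most two nodes per level do so. Thus
$$\Delta(x,y)\le2\sum_{j\le i+1}(137s_j)^p\le C^ps_i^p.$$

If both points are in $U_i$, their terminals lie in different $i$-components, and (5) gives $d(x,y)>127s_i-126s_i=s_i$. Otherwise scale $i$ cuts them, because they share a cell of $\mathcal A_{i+1}$. Lemma 8 now yields
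$$\mathbb E\,\Delta(x,y)\le C^p\,\Phi_p(L)\,d(x,y)^p .$$
Apply Lemma 7 conditionally on the tree, with $\gamma$ optimal, and use $\Phi_p(9t)\le9^p\Phi_p(t)$. This gives $K_p(S)\le C^p\Phi_p(n/m)$. By Lemma 9, $S$ is an $m$-sampler, and its construction does not involve $p$. ∎

### 6.3 Lower bound in Theorem 4

**The space.** For every even $v\ge4$, there is a connected cubic graph $G$ on $v$ vertices in which each set $A$ with $|A|\le v/2$ has at least $c|A|$ outgoing edges (Bollobás, 1988). Integration over level sets gives, for every real function $f$,
$$\mathbb E|f(u)-f(u'')|\le C\,\mathbb E|f(u)-f(u')|. \tag{7}$$
Here $(u,u')$ is a uniform oriented edge and $u''$ is an independent uniform vertex.

Fix integers $\ell,R\ge1$ and put $r=\ell R$. Subdivide every edge of $G$ into $\ell$ unit edges. The resulting graph metric $\mathcal X$ has at most $3v\ell/2$ points. Let $(Z,Z')$ be a uniform oriented edge of $\mathcal X$, and let $Z''$ be an independent copy of $Z$.

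The oriented subdivided edge containing $(Z,Z')$ starts at a uniform vertex of $G$, within distance $\ell-1$ of $Z$. The mean variation of $f$ along it is $\ell\,\mathbb E|f(Z)-f(Z')|$. Comparing $Z$ and $Z''$ with their starting vertices, and applying (7), gives
$$\mathbb E|f(Z)-f(Z'')|\le C_1\ell\,\mathbb E|f(Z)-f(Z')| \tag{8}$$
for an absolute constant $C_1$. A ball of radius $2R+1$ in $G$ has at most $6\cdot4^R$ vertices, so
$$\kappa:=\mathbb P\big(d(Z,Z'')\le2r+1\big)\le6\cdot4^R/v. \tag{9}$$

**The particles.** Let $N=2m$, and let $x=(x_1,\dots,x_N)$ consist of independent copies of $Z$. Put $\mathbf a_x=\frac1N\sum_j\delta_{x_j}$. Let $x^{(i)}$ be obtained by moving $x_i$ to a uniform neighbour. Then $W_p^p(\mathbf a_x,\mathbf a_{x^{(i)}})\le1/N$. Define
$$\phi_j(x)=\prod_{k\ne j}\min\Big\{1,\Big(\frac{d(x_j,x_k)}r-1\Big)_+\Big\},\qquad w_j(x)=S(\mathbf a_x)(\{x_j\}),\qquad g_j=\phi_jw_j .$$
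If $\phi_j(x)>0$, no other particle is within $r$ of $x_j$, and the mean of $w_j(x)$ over the seed is $1/N$.

Fix $x$ and $x'=x^{(i)}$. Let $J$ be the set of indices with $\phi_j(x)\phi_j(x')>0$. For $j\in J$ and $k\ne j$, both $d(x_j,x_k')$ and $d(x_k,x_j')$ exceed $r$, since only one particle has moved. In any plan between the batches, the difference $w_j(x)-w_j(x')$ is therefore carried by mass travelling farther than $r$. Hence
$$\sum_{j\in J}|w_j(x)-w_j(x')|\le2r^{-p}\,W_p^p(S(\mathbf a_x),S(\mathbf a_{x'})).$$

When $\phi_j(x)\ge\phi_j(x')$, write
$$g_j(x)-g_j(x')=\phi_j(x')\big(w_j(x)-w_j(x')\big)+\big(\phi_j(x)-\phi_j(x')\big)w_j(x),$$
and use the symmetric identity otherwise. Averaging over the seed gives
$$\sum_j\mathbb E|g_j(x)-g_j(x')|\le\frac{2K}{Nr^p}+\frac1N\sum_j|\phi_j(x)-\phi_j(x')|.$$
The last sum is at most $\frac2r\,|\{k\ne i:d(x_i,x_k)\le2r+1\}|$. Averaging also over the particles, we obtain
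$$\sum_{i,j}\mathbb E|g_j(x)-g_j(x^{(i)})|\le\frac{2K}{r^p}+\frac{2N\kappa}r. \tag{10}$$

Now fix the seed. Since $\mathbf a_x$ ignores the labels, $\bar g=\mathbb E_xg_j(x)$ does not depend on $j$. For every $x$, at least $m$ of the $2m$ values $g_j(x)$ vanish. Thus $\sum_j|g_j(x)-\bar g|\ge m\bar g$, and
$$\sum_j\mathbb E|g_j(x)-\bar g|\ge\tfrac12\,\mathbb E\phi_1(x)\ge\tfrac12(1-N\kappa).$$
To bound the left side from above, replace the particles one at a time by independent copies and apply (8) at each replacement. With (10) and $\ell\le r$, this gives
$$\tfrac12(1-N\kappa)\le2C_1\big(K\ell r^{-p}+N\kappa\big).$$
If $N\kappa$ is below a small absolute constant, we conclude that
$$K\ge c\,\ell^{p-1}R^p. \tag{11}$$

**Choice of parameters.** Put $t=n/m$, and take for $v$ the largest even integer not exceeding $2n/(3\ell)$. There is an absolute $c_0\in(0,1)$ such that $\ell4^R\le c_0t$ implies $v\ge n/(2\ell)\ge4$ and, by (9), the required bound on $N\kappa$. Add points to obtain a space of size exactly $n$.

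If $c_0t<4$, the theorem follows from $K\ge1$ and $\Phi_p(t)\le t^p$. Otherwise, with $1/0=\infty$, choose
$$R=\max\Big\{1,\Big\lfloor\min\Big(\log_4(c_0t),\frac1{p-1}\Big)\Big\rfloor\Big\},\qquad\ell=\lfloor c_0t\,4^{-R}\rfloor\ge1 .$$
Since $R(p-1)\le p$, inequality (11) gives $K\ge c^pt^{p-1}R$. Finally,
$$\Phi_p(t)\le t^{p-1}\Big(1+\min\Big(\log t,\frac1{p-1}\Big)\Big)\le Ct^{p-1}R .$$
This completes the proof of Theorem 4. ∎

### 6.4 Proof of Theorem 5

#### 6.4.1 Upper bound in (i)

Let $\ell$ be the least power of two with $\ell\ge3\sqrt{n/m}$. Partition the grid into dyadic squares of sides $1,2,\dots,\ell$, with a common uniform integer shift. Make every square of side greater than $1$ a choice node.

The squares of side $\ell$ are the children of the root, and there are at most $(\sqrt m/3+2)^2$ of them. Make the root a sum node if $m\ge9$, and a choice node otherwise. Its width is at most $m$.

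Distinct points $x,y$ lie in different squares of side $2^i$ with probability at most $2d(x,y)/2^i$. Since $d(x,y)\ge1$,
$$\mathbb E\,\Delta(x,y)\le C^pd(x,y)\sum_{1\le2^i\le\ell}2^{i(p-1)}\le C^p\,\Phi_p\big(\sqrt{n/m}\big)\,d(x,y)^p .$$
Lemma 7 concludes the proof. ∎

#### 6.4.2 Loops at one scale

**Lemma 10.** Let $\ell\ge4$. Suppose that particles $z_i(t)\in\mathcal X$, for $t=0,\dots,2\ell$, take steps of length at most $1$ and stay at least $\ell/2$ apart. Suppose also that $\tau:z_i(0)\mapsto z_i(2\ell)$ permutes their initial positions. Let $\sigma$ be the batch of the uniform measure on these positions. Then
$$\mathbb E\,W_1(\sigma,\tau_\#\sigma)\le C^p\ell^{2-p}K .$$

*Proof.* Let $\mathbf a_t$ be uniform on the positions at time $t$, and let $\sigma_t$ be the image of $S(\mathbf a_t)$ under $z_i(t)\mapsto z_i(2\ell)$. Then $\sigma_0=\tau_\#\sigma$ and $\sigma_{2\ell}=\sigma$. For $i\ne k$, the distance $e=d(z_i(t),z_k(t+1))$ is at least $\ell/4$, so
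$$d(z_i(2\ell),z_k(2\ell))\le e+4\ell\le17(4/\ell)^{p-1}e^p .$$
Hence $W_1(\sigma_t,\sigma_{t+1})\le17(4/\ell)^{p-1}W_p^p(S(\mathbf a_t),S(\mathbf a_{t+1}))$. Take expectations, use $W_p(\mathbf a_t,\mathbf a_{t+1})\le1$, and sum over $t$. ∎

In the next two proofs we may assume $\ell\ge4$. Otherwise $n/m$ is bounded and $K\ge1$ suffices.

**Proof of (iii).** Put $\ell=\lfloor n/(2m)\rfloor$, and let $\mathcal X$ contain $2m\ell$ equally spaced points on a circle of length $2m\ell$. Place a particle at every $\ell$-th point. Rotate the particles by $\ell$ steps, then leave them at rest.

Let $w_i$ be the weights of $\sigma$. Routed along the circle, any plan from $\sigma$ to $\tau_\#\sigma$ has net flows $w_i-\lambda$ across the successive gaps, for some $\lambda\in\mathbb R$. Zero is a median of the $w_i$, so the arc-length cost is at least $\ell\sum_i|w_i-\lambda|\ge\ell$. The Euclidean cost is at least $2\ell/\pi$, and Lemma 10 gives $K\ge c^p\ell^{p-1}$. ∎

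For the grid, we use the following observation. Place particles at distinct points of $\mathbb Z^2$, filling some vertex-disjoint lattice cycles. Advance those on the cycles at a common speed, and keep the others at rest. Then all mutual $\ell_1$-distances remain at least $1$. Indeed, particles on consecutive edges are at $\ell_1$-distance exactly $1$, and all other pairs occupy disjoint edges or vertices.

**Proof of the lower bound in (i).** Put $M=\lceil\sqrt m\rceil$, $k=10M$ and $\ell=\lfloor(q-1)/(14k)\rfloor$. Place particles on a translate of $\ell\{-7k,\dots,7k\}^2$ inside $\mathcal G_n$. We describe positions in lattice coordinates, with unit $\ell$.

First rotate by one unit the square contours centred at $(0,3k)$ with radii $2k,\dots,4k$, so that their bottom sides move right. Then rotate the corresponding contours centred at $(3k,0)$, in either direction. These motions satisfy the assumptions of Lemma 10. They give two permutations with
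$$\tau_\pm(z)=z+(1,\pm1)\qquad\text{for }\|z\|_\infty\le k-1 .$$

We construct test functions by the chain decomposition of Alberti et al. (2005). Write $z\prec_\pm z'$ if $z_1'>z_1$ and $\pm(z_2'-z_2)>0$. Remove $\prec_+$-chains of $M$ points from the support of $\sigma$ for as long as possible. Let $E_-$ be the removed set and $E_+$ the remainder. At most $M$ chains were removed, and a $\prec_-$-chain meets each at most once. Thus every $\prec_\pm$-chain in $E_\pm$ has at most $M$ points.

Let $h_\pm(z)$ be the largest size of such a chain whose points all precede $z$. Deleting the last point of a chain shows that $h_\pm$ is $1$-Lipschitz for $\|\cdot\|_\infty$ on $\mathbb Z^2$. Moreover,
$$h_\pm(z+(1,\pm1))\ge h_\pm(z)+\mathbf 1_{E_\pm}(z).$$

Set $f_\pm(z)=\min\{h_\pm(z),(k-\|z\|_\infty)_+\}$. The difference $f_\pm\circ\tau_\pm-f_\pm$ is at least $\mathbf 1_{E_\pm}$ on $Q=\{\|z\|_\infty<k-M\}$. It is at least $-1$ on $F=\{k-M\le\|z\|_\infty<k\}$, and nonnegative elsewhere. In the original units, Kantorovich duality gives
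$$\sum_\pm W_1(\sigma,(\tau_\pm)_\#\sigma)\ge\ell\big(\sigma(Q)-2\sigma(F)\big).$$
Here $|Q|\ge289M^2$ and $|F|\le76M^2$, and there are at most $141^2M^2$ particles. By (1), the right side has expectation at least $\ell/150$. Lemma 10 gives $K\ge c^p\ell^{p-1}$, and $\ell\ge c\sqrt{n/m}$. ∎

#### 6.4.3 Nested loops: proof of (ii)

Fix an even integer $\beta\ge2$ and put $M=\beta^2$. Let $\Gamma:\mathbb R/M\mathbb Z\to[0,\beta-1]^2$ traverse a Hamiltonian cycle of the $\beta\times\beta$ grid at unit speed. By the observation above, the points $\Gamma(\theta+u)$, $u\in\mathbb Z_M$, are at Euclidean distances at least $1/\sqrt2$.

Let $k$ be the largest integer with $(20\beta)^{k+1}\le q$. We may assume $k\ge1$, since otherwise $n$ is bounded in terms of $\beta$. In this subsection, put $s_j=(20\beta)^{k-j+1}$. For $\theta\in(\mathbb R/M\mathbb Z)^k$, place $N=M^k$ particles at
$$x_i(\theta)=(5,5)+\sum_{j=1}^ks_j\,\Gamma(\theta_j+i_j),\qquad i\in\mathbb Z_M^k .$$
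Their discs of radius $3$ lie inside $[0,q-1]^2$. If $i,i'$ first differ in position $l$, then
$$|x_i(\theta)-x_{i'}(\theta)|\ge\frac{s_l}{\sqrt2}-\sqrt2\,\beta\sum_{j>l}s_j\ge\frac{s_l}2. \tag{12}$$

For $z\in\mathbb R^2$, let $\lambda_z$ be the law of $\lfloor z+U\rfloor$, where $U$ is uniform on $[0,1)^2$. Using the same $U$ shows that $W_1(\lambda_z,\lambda_{z'})\le\|z-z'\|_1$.

Call a configuration $x$ *close* to $x(\theta)$ if $|x_i-x_i(\theta)|<1$ for every $i$. For such $x$, put $\mathbf a_x=\frac1N\sum_i\lambda_{x_i}$. For a word $v$ over $\mathbb Z_M$ of length $1\le|v|\le k$, let $g_v(x)$ be the mass of $S(\mathbf a_x)$ within distance $2$ of the particles whose labels begin with $v$.

**Step 1: the costs of all scales add.** Let $x,x'$ be close to the same $x(\theta)$. Consider a unit of mass moved from particle $i$ to particle $i'$, where the labels first differ in position $l$. By (12), it travels at least $s_l/2-6\ge s_l/4$. It affects two words of each length $j\ge l$, and $2\sum_{j\ge l}s_j\le4s_l$. Therefore
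$$\sum_vs_{|v|}\,\mathbb E|g_v(x)-g_v(x')|\le16\,D_1(\mathbf a_x,\mathbf a_{x'})\le\frac{16K}N\|x-x'\|_1. \tag{13}$$

Convolve $g_v$ with a smooth probability density supported in a ball of radius $\eta<1/2$ about the origin of $\mathbb R^{2N}$, and call the result $g_v^\eta$. Near $x(\theta)$, these functions also satisfy the bound between the first and last terms of (13). Apply Fatou's lemma to the difference quotients in each of the $2N$ coordinates, and sum. This gives
$$\sum_vs_{|v|}\,\mathbb E\|\nabla g_v^\eta(x(\theta))\|_1\le32K\qquad\text{for every }\theta. \tag{14}$$

**Step 2: one loop at each scale.** Let $e_j$ be the $j$-th unit vector. When $\theta_j$ varies, each coordinate of $x(\theta)$ moves at speed at most $s_j$. Thus, for $|v|=j$,
$$|g_v^\eta(x(\theta+e_j))-g_v^\eta(x(\theta))|\le s_j\int_0^1\|\nabla g_v^\eta(x(\theta+te_j))\|_1\,dt .$$
Average over uniform $\theta$, sum over $v$, and use (14). By (13), we may then let $\eta\to0$.

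Since $x_i(\theta+e_j)=x_{i+e_j}(\theta)$, the two configurations define the same measure and have the same batch. Hence $g_v(x(\theta+e_j))=g_{v+e_j}(x(\theta))$. Evaluating all functions at $x(\theta)$, we obtain
$$\mathbb E\sum_{j=1}^k\sum_{|v|=j}|g_{v+e_j}-g_v|\le32K. \tag{15}$$

**Step 3: a small batch has small entropy.** Every probability vector $\mu$ on $\mathbb Z_M$ has Shannon entropy $\operatorname{Ent}(\mu)$ satisfying
$$\log M-\operatorname{Ent}(\mu)\le\log(M\max\mu)\le M(\max\mu-\min\mu)\le\frac M2\sum_u|\mu(u+1)-\mu(u)| .$$
Almost surely, $(g_i)_{i\in\mathbb Z_M^k}$ is a probability vector with at most $m$ nonzero entries, so its entropy is at most $\log m$. Apply the last inequality to the conditional law of each digit given the preceding ones. The chain rule and (15) give
$$\log(M^k/m)\le16MK .$$

Choose $\beta$ so that $\log\beta/\log(20\beta)\ge1-\varepsilon/2$. Maximality of $k$ gives $M^k\ge n^{1-\varepsilon/2}/M^2$. For $m\le n^{1-\varepsilon}$, it follows that
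$$16MK\ge\tfrac\varepsilon2\log n-2\log M .$$
Together with $K\ge1$, this proves (ii). ∎

### 6.5 Proof of Theorem 6

Let $\mathcal X$ be the cubic graph of Section 6.3 with $v=n$ vertices. Equip the vectors of sum zero with the norm for which $\|\mathbf a-\mathbf b\|=W_1(\mathbf a,\mathbf b)$. Fix a ball $O$ compactly contained in the relative interior of $\Sigma_n$, and denote its volume by $|O|$.

For each seed and each direction $\xi$, let $V(\xi)$ be the total variation on $O$, in this norm, of the distributional derivative $\partial_\xi S$, divided by $|O|$. It is a supremum over countably many smooth test functions, so it is measurable. Lower semicontinuity gives
$$V(\xi)\le\liminf_{k\to\infty}\frac k{|O|}\int_O\|S(\mathbf a+\xi/k)-S(\mathbf a)\|\,d\mathbf a .$$
Fatou's lemma bounds its expectation from above. Moving the expectation inside the supremum and using (1) bounds it from below. Thus
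$$\|\xi\|\le\mathbb E\,V(\xi)\le K\|\xi\|. \tag{16}$$

In particular, $S$ almost surely has bounded variation on $O$. A function of bounded variation with finitely many values has derivative $(S^+-S^-)\otimes\nu\,\mathcal H^{n-2}|_J$. Here $J$ is its jump set, $\nu$ is the normal and $S^\pm$ are the traces (Ambrosio et al., 2000, Theorem 3.78 and Proposition 3.92). Viewing $\nu$ as a function on $\mathcal X$, we get
$$V(\delta_x-\delta_y)=\frac1{|O|}\int_J\|S^+-S^-\|\;|\nu(x)-\nu(y)|\,d\mathcal H^{n-2}.$$

We finish with the expander argument of Linial et al. (1995). Apply (7) to each function $\nu$, and integrate over $J$ and over the seed. By (16),
$$\mathbb E\,d(u,u'')\le\mathbb E\,V(\delta_u-\delta_{u''})\le C\,\mathbb E\,V(\delta_u-\delta_{u'})\le CK .$$
The mean distance in a cubic graph on $n$ vertices is at least $c\log n$, which proves the theorem. ∎
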